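# Resisting universal perturbations takes nearly linear curvature: Gaussian data and boundaries of bounded area

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric analysis of universal adversarial perturbations assumes that a decision boundary has normals, or positively curved directions, that are *shared* by most data points. We determine how much of this analysis survives when no sharing is assumed. For binary classifiers on standard Gaussian data whose smooth boundary has bounded Gaussian area, we show that total absolute curvature $K$ forces a universal perturbation of norm $K^{1+o(1)}$, in any dimension. Its fooling rate can be taken arbitrarily close to the mass of the smaller class. Equivalently, resisting universal perturbations of norm $\rho$ requires total curvature at least $\rho^{1-o(1)}$. We construct classifiers showing that no better exponent holds for all area bounds. The area condition is also needed: with area $O(\sqrt{\log\rho})$, curvature $O(\log\rho)$ suffices. The proof combines an integral identity on the boundary with a tensor analogue of Mader's theorem on edge connectivity.

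## I. Introduction

A universal perturbation is a single vector that changes the predicted label of a large fraction of the inputs [1]. Moosavi-Dezfooli, Fawzi, Fawzi, Frossard and Soatto [2] gave two geometric conditions under which short ones exist. If the boundary is locally flat and its normals lie near a common $m$-dimensional subspace, there is a universal direction of norm $O(\sqrt m)$. If the boundary is positively curved along a common subspace, there is a universal perturbation whose norm bound decreases with the curvature. They also observed that trained networks have few principal curvatures of appreciable size, and they proposed removing the shared curved directions as a defense.

Both conditions take the common subspace as given. Could a classifier escape by bending in only a few directions at each point, while varying those directions, and its normals, from point to point? How little curvature can a robust classifier have? We answer these questions for binary classifiers on standard Gaussian data, in terms of the Gaussian *area* $P$ and the *total absolute curvature* $K$ of the boundary. Neither quantity compares directions at different points. Our contributions are as follows.

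- For every fixed area bound, random vectors from one explicit subspace of dimension $K^{2+o(1)}$ are universal perturbations. Hence robustness at norm $\rho$ requires $K\ge\rho^{1-o(1)}$. No condition is placed on the signs of the curvatures or the alignment of the normals.
- The exponent is optimal. For every $\eta>0$, there are classifiers with area bounded in terms of $\eta$ that resist all perturbations of norm $K^{1-\eta}$.
- The area bound cannot be removed. There are classifiers robust at norm $\rho$ with $P=O(\sqrt{\log\rho})$ and $K=O(\log\rho)$.
- The result does not come from low-dimensional approximation. For every $\ell$, there are classifiers with area bounded in terms of $\ell$ that cannot be approximated using $K^\ell$ linear features.

Jetley, Lord and Torr [3] studied the shared curved directions empirically. Dohmatob, Guo and Goibert [4] proved fooling-rate bounds for smooth boundaries, given a subspace aligned with the gradients. Curvature regularization is known to help against perturbations chosen separately for each input [5], and Gaussian isoperimetry limits robustness to such perturbations for every classifier [6]. The closest structural result we know is due to De, Nadimpalli and Servedio [7]: a symmetric convex set of small total convex influence becomes nearly constant after averaging over a few directions. We obtain a conclusion of this type without convexity. Some condition beyond area is needed, as the Euclidean ball shows; see Mossel and Neeman [8] for a study of this obstruction. We know of no earlier lower bound on the curvature needed to resist universal perturbations.

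Our main lemma adapts the contraction argument of Gomory and Hu [9], which implies Mader's theorem [10], to tensors. Its link to curvature is suggested by the iterated noncommutative Khintchine inequality [11] and the minimum-cut formula for random tensor networks [12]. The uncrossing step is in the spirit of the operator form of weak monotonicity [13]. We prove the versions that we use.

## II. Definitions and notations

The data point $x$ follows the standard Gaussian measure $\gamma$ on $\mathbb R^d$, with density $\varphi$. A classifier is a function $f=\operatorname{sign}F$, where $F$ is smooth and $0$ is a regular value of $F$. The mass of the smaller class is $\beta(f)=(1-|\mathbb Ef|)/2$. The *fooling rate* of a vector $v$ is
$$\operatorname{FR}(v)=\mathbb P\big(f(x+v)\ne f(x)\big).$$

The decision boundary is $\mathscr B=\{F=0\}$. Let $\nu$ be its unit normal, pointing into $\{f=1\}$, and let $\kappa_1,\dots,\kappa_{d-1}$ be its principal curvatures. Let $\gamma_{\mathscr B}$ be surface measure weighted by $\varphi$. We write $f\in\mathcal C(P,K)$, in any dimension $d$, if
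$$\gamma_{\mathscr B}(\mathscr B)\le P,\qquad \int_{\mathscr B}\sum_i|\kappa_i|\,d\gamma_{\mathscr B}\le K .$$

The area measures how much data lies next to the boundary. Bounding it plays the role of the normalization in [2], which places data at distance $1$ from the boundary. A hyperplane has area below $1$ and no curvature. The sphere of radius $\sqrt d$ has bounded area and total curvature of order $\sqrt d$.

We also use the smoothed classifier and the second moment of its gradient,
$$g(x)=\mathbb E_Z\, f\Big(\frac{x+\sqrt3\,Z}{2}\Big),\qquad \Sigma=\mathbb E\,\nabla g\,\nabla g^T ,$$
where $Z$ always denotes an independent standard Gaussian vector. Let $\mathcal S_m$ be the span of $m$ leading eigenvectors of $\Sigma$, with $\mathcal S_m=\mathbb R^d$ if $m\ge d$. This is a smoothed counterpart of the subspace of normals used in [1], [2].

The Euclidean norm of a vector, matrix or tensor is $\|\cdot\|$. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The letters $C,c$ denote positive constants that may change from line to line.

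## III. Vulnerability of classifiers with small total curvature

We first show that small total curvature produces a common subspace of attack.

**Theorem 1.** *For every $P>0$ and $\varepsilon,\eta\in(0,1)$ there is an $m_0$ with the following property. Let $f\in\mathcal C(P,K)$, let $m\ge\max(m_0,K^{2+\eta})$ be an integer, and let $x_\perp$ be the projection of $x$ onto $\mathcal S_m^\perp$. Then*
$$\operatorname{Var}\big(\mathbb E[f(x)\mid x_\perp]\big)\le\varepsilon^2. \tag{1}$$
*Moreover, let $V$ be $1/\varepsilon$ times a standard Gaussian vector in $\mathcal S_m$, independent of $x$. For every measurable $f':\mathbb R^d\to\{\pm1\}$,*
$$\mathbb P\Big(f'(x+V)\ne f(x)\ \text{ and }\ \|V\|\le 2\sqrt m/\varepsilon\Big)\ge\beta(f)-\varepsilon. \tag{2}$$
*In particular, some $v\in\mathcal S_m$ with $\|v\|\le2\sqrt m/\varepsilon$ has $\operatorname{FR}(v)\ge\beta(f)-\varepsilon$.*

Taking the smallest admissible $m$ gives the lower bound on curvature. If $\rho\ge1$ and every vector of norm at most $\rho$ has fooling rate below $\beta(f)-\varepsilon$, then
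$$1+K\ \ge\ c(P,\varepsilon,\eta)\,\rho^{1-\eta}. \tag{3}$$

The proof is in Appendix A. It treats the indices of a Hermite coefficient tensor of $f$ as the vertices of a graph. The value of a cut is, roughly, the logarithm of the effective rank of the tensor across it. Small curvature implies that every *pair* of vertices is separated by a small cut. In a graph, this forces a vertex of small degree, by Mader's theorem. For the tensor, it forces a *single* index to have substantial weight on a low-dimensional subspace, and this is the subspace we attack.

**Remark 1.** Suppose that at most $k$ principal curvatures are nonzero at each boundary point, and that $P$ and $\int(\sum_i\kappa_i^2)^{1/2}d\gamma_{\mathscr B}$ are bounded. Then $K=O(\sqrt k)$, and Theorem 1 gives a universal perturbation of norm $k^{1/2+o(1)}$. This is the square-root rate of [2, Theorem 1], with the dimension of a shared subspace replaced by a pointwise count of curved directions.

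**Remark 2.** The distribution of $V$ in (2) does not depend on $f'$. Therefore no retrained model can recover the labels of $f$ under this attack. For balanced classes the limiting rate $1/2$ is optimal, since no vector changes more than half of the labels of a balanced linear classifier.

## IV. Robust classifiers and the limits of the bound

We now show how far Theorem 1 can be improved. The first construction matches its exponent.

**Theorem 2.** *For every $\eta\in(0,1)$ there is a $P$ with the following property. For every $\delta>0$ and all sufficiently large $K$, some $f\in\mathcal C(P,K)$ with $\beta(f)\ge1/3$ satisfies $\operatorname{FR}(v)\le\delta$ whenever $\|v\|\le K^{1-\eta}$.*

Thus $1$ is the best limiting exponent in (3) that holds for every area bound. The same is then true of the exponent $2$ in the dimension of the subspace.

The second construction shows that a slowly growing area reduces the required curvature exponentially.

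**Theorem 3.** *Let $\rho\ge2$, $\delta\in(0,1/4)$ and $L=\log(\rho/\delta)$. For an absolute constant $C$, some $f\in\mathcal C(C\sqrt L,\,CL)$ with $\beta(f)\ge1/4$ satisfies $\operatorname{FR}(v)\le\delta$ whenever $\|v\|\le\rho$.*

The classifier is a smoothed test of whether any of many coordinate blocks falls in a small centered ball. It is modeled on the tribes function [14]. The balls are centered so that no shift can make a block more likely to trigger the test.

Finally, the subspace of Theorem 1 hides the label but need not determine it.

**Theorem 4.** *For every integer $\ell\ge1$ there is a $P$ with the following property. For all sufficiently large $K$, some $f\in\mathcal C(P,K)$ disagrees on at least $1/50$ of the data with every $\{\pm1\}$-valued function of at most $K^\ell$ linear forms.*

**Remark 3.** One could try to prove (1) by approximating $f$ with a function of few linear features and adding noise to all of them. By Theorem 4, the resulting exponent of $K$ would be unbounded as the area bound grows. The exponent in Theorem 1 does not depend on the area bound.

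## V. Conclusions

For Gaussian data and boundaries of bounded area, a subspace of universal perturbations need not be assumed. It follows from small total curvature, and the optimal exponent relating perturbation norm to curvature is $1$. The results of [2] show that shared positive curvature is sufficient for vulnerability. Ours show that, in this setting, large total curvature is necessary for robustness. A defense that removes the shared curved directions must therefore leave substantial curvature elsewhere or enlarge the boundary.

Two questions remain open. Our argument proceeds by contradiction and gives no explicit value of $m_0$. We also do not determine where, between bounded area and area of order $\sqrt{\log\rho}$, the nearly linear lower bound ceases to hold.

## Appendix A. Proof of Theorem 1

We begin with standard Gaussian calculus. Put $U\Theta(x)=\mathbb E\,\Theta((x+Z)/\sqrt2)$, so that $g=U^2f$. The adjoint of $\nabla$ in $L^2(\gamma)$ is $\nabla^*Y=x\cdot Y-\operatorname{div}Y$. On matrix fields it acts row by row.

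The operator $U$ multiplies the Hermite component of degree $n$ by $2^{-n/2}$. The operators $\nabla$ and $\nabla^*$ lower and raise the degree by one, and multiply the $L^2$ norm of that component by at most $\sqrt{n+1}$. In particular,
$$\nabla U=2^{-1/2}U\nabla,\qquad \nabla^*U=\sqrt2\,U\nabla^* .$$

For bounded $\Theta$, the first and second derivatives of $U\Theta$ are obtained by inserting the factors $Z$ and $ZZ^T-I$ in the expectation. Bessel's inequality therefore gives $\|\nabla g\|\le1$ and $\|\nabla^2g\|\le\sqrt2$ everywhere.

Let $f_n$ be the component of $f$ of degree $n$, and let $T^{(n)}=\mathbb E\nabla^ng$, a symmetric tensor. Parseval's identity gives
$$\mathbb Ef_n^2=\frac{4^n}{n!}\|T^{(n)}\|^2,\qquad w^T\Sigma w=\sum_{n\ge1}\frac{\|T^{(n)}(w,\cdot)\|^2}{(n-1)!}. \tag{4}$$

The first lemma is known [15], [16]. We include its short proof.

**Lemma 1.** *If $f\in\mathcal C(P,K)$ and $N\ge1$, then $\sum_{n>N}\mathbb Ef_n^2\le6P/\sqrt N$.*

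*Proof.* Let $h_s(x)=\mathbb Ef(\sqrt{1-s^2}\,x+sZ)$. The distributional gradient of $f$ is $2\nu$ times surface measure, so $\mathbb E\|\nabla h_s\|\le2P$.

Let $x_t=x\cos t+Z\sin t$. Its velocity is a standard Gaussian vector independent of $x_t$, so $\mathbb E|h_s(x_t)-h_s(x)|\le2Pt$. Letting $s\to0$ gives
$$\sum_n(1-\cos^nt)\,\mathbb Ef_n^2=\mathbb E|f(x_t)-f(x)|\le2Pt .$$
Take $t=N^{-1/2}$. For $n>N$ we have $1-\cos^nt\ge1-e^{-1/2}>1/3$. ∎

The next lemma is the only place where curvature enters.

**Lemma 2.** *Let $f\in\mathcal C(P,K)$ with $P>0$, and let $\lambda>0$. Let $\Psi$ be a matrix field with $\|\Psi(x)\|_{\rm op}\le\lambda$ for all $x$ and $\mathbb E\|\Psi\|^2\le1$. Then, for an absolute constant $C$,*
$$|\mathbb E\langle\nabla^2g,\Psi\rangle|\le C\big(\lambda P(P+K)\big)^{1/3}.$$

*Proof.* Put $\Phi=U^2\Psi$ and $Y=\nabla^*\Phi$. Then $\|\Phi\|_{\rm op}\le\lambda$, and $\|\partial_w\Phi\|_{\rm op}\le\lambda$ for every unit vector $w$. Taking adjoints,
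$$\mathbb E\langle\nabla^2g,\Psi\rangle=\tfrac14\,\mathbb E[f\,\nabla^*Y]. \tag{5}$$

*Step 1: a cutoff.* The commutation relations give
$$Y=\sqrt2\,U(\nabla^*U\Psi),\qquad \nabla Y=U(\nabla\nabla^*U\Psi),\qquad \nabla^*Y=2U(\nabla^*\nabla^*U\Psi).$$
So the triple $(Y,\nabla Y,\nabla^*Y)$ equals $U\Theta$ for a smooth $\Theta$ of polynomial growth with $\mathbb E\|\Theta\|^2\le C$. For $\|h\|\le1$, a change of measure and Cauchy–Schwarz give
$$\|U\Theta(x+h)\|=\Big\|\mathbb E\,\Theta\Big(\frac{x+Z}{\sqrt2}\Big)e^{h\cdot Z-\|h\|^2/2}\Big\|\le\big(e\,U(\|\Theta\|^2)(x)\big)^{1/2}.$$

Fix $L>0$, and let $\Omega$ be the closed set on which the right side is at most $L$. By Markov's inequality, $\gamma(\Omega^c)\le C/L^2$. The function $\chi=(1-\operatorname{dist}(\cdot,\Omega))_+$ is $1$-Lipschitz and equals $1$ on $\Omega$. On its support, $\|Y\|$, $\|\nabla Y\|$ and $|\nabla^*Y|$ are at most $L$.

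*Step 2: an identity on the boundary.* Let $\nabla_{\mathscr B}$ be the tangential gradient and $W=\nabla_{\mathscr B}\nu$ the shape operator, so that $\|W\|_*=\sum_i|\kappa_i|$. For any vector field $X$ along $\mathscr B$, put $\nabla^*_{\mathscr B}X=x\cdot X-\operatorname{div}_{\mathscr B}X$. Direct differentiation gives
$$\nabla_{\mathscr B}^*(\Phi^T\nu)=\nu\cdot Y+\nu^T(\partial_\nu\Phi)\nu-\langle W,\Phi\rangle,\qquad \nabla_{\mathscr B}^*Y=\nabla^*Y+\nu^T(\nabla Y)\nu .$$

Set $a=\nu\cdot Y$, $b=\nu^T\Phi\nu$ and
$$X=a\,\Phi^T\nu-b\,Y.$$
This field is tangent to $\mathscr B$, because $\nu\cdot X=ab-ba=0$. The product rule gives
$$\nabla^*_{\mathscr B}X=a^2+a\big(\nu^T(\partial_\nu\Phi)\nu-\langle W,\Phi\rangle\big)-\Phi^T\nu\cdot\nabla_{\mathscr B}a-b\,\nabla^*_{\mathscr B}Y+Y\cdot\nabla_{\mathscr B}b .$$

On the support of $\chi$ we have $|\langle W,\Phi\rangle|\le\lambda\|W\|_*$ and
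$$\|\nabla_{\mathscr B}a\|\le L(1+\|W\|_*),\qquad \|\nabla_{\mathscr B}b\|\le\lambda(1+2\|W\|_*),\qquad |\nabla^*_{\mathscr B}Y|\le2L.$$
Hence $|\nabla^*_{\mathscr B}X-a^2|\le5\lambda L(1+\|W\|_*)$ and $\|X\|\le2\lambda L$ there.

Since $\chi X$ is tangent, the divergence theorem on $\mathscr B$ gives $\int\nabla^*_{\mathscr B}(\chi X)\,d\gamma_{\mathscr B}=0$. There is no term at infinity, because $\chi X$ is bounded, the integrand is integrable and $\gamma_{\mathscr B}$ is finite. Therefore
$$\int\chi\,a^2\,d\gamma_{\mathscr B}\le7\lambda L(P+K). \tag{6}$$

*Step 3: conclusion.* Write
$$\nabla^*Y=\nabla^*(\chi Y)+(1-\chi)\nabla^*Y+\nabla\chi\cdot Y.$$
The last two terms vanish almost everywhere on $\Omega$, so their $L^1$ norms are at most $C/L$ by Cauchy–Schwarz. The divergence theorem in $\mathbb R^d$ and (6) give
$$|\mathbb E[f\,\nabla^*(\chi Y)]|=2\Big|\int\chi a\,d\gamma_{\mathscr B}\Big|\le2\sqrt{7\lambda LP(P+K)}.$$
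Insert these bounds in (5) and take $L=(\lambda P(P+K))^{-1/3}$. ∎

We now turn to tensors, whose factors we call *legs*. A *cut* is a partition of the legs into two sets, and it flattens the tensor into a matrix. For a matrix $M$ with singular values $\sigma_i$, define
$$e_\lambda(M)=\min_{\|M'\|_{\rm op}\le\lambda}\|M-M'\|=\Big(\sum_i(\sigma_i-\lambda)_+^2\Big)^{1/2}.$$
This function is $1$-Lipschitz in $M$, and the minimum is attained by clipping the singular values at $\lambda$. Also,
$$\sum_{\sigma_i>2\lambda}\sigma_i^2\le4e_\lambda(M)^2. \tag{7}$$

**Lemma 3.** *Let $Q$ have $r+2$ legs and $\|Q\|\le1$. Suppose that its flattening across every cut separating legs $1$ and $2$ has $e_\lambda\le\tau$. Let $M$ be the random matrix obtained by contracting the other $r$ legs with independent standard Gaussian vectors. Then for all $\Lambda\ge1$,*
$$\big(\mathbb E\,e_{\Lambda^r\lambda}(M)^2\big)^{1/2}\le4^r(\tau+1/\Lambda).$$

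*Proof.* Consider first a single contraction $M=\sum_iZ_iA_i$ of a tensor $A=(A_i)$. Let $A_{\rm row}$ and $A_{\rm col}$ be the block row and block column formed by the $A_i$.

Let $\Pi_1$ remove the left singular directions of $A_{\rm row}$ with singular value above $2\lambda$. Let $\Pi_2$ do the same for the right singular directions of $A_{\rm col}$. Put $B_i=\Pi_1A_i\Pi_2$. By (7),
$$\|A-B\|\le2e_\lambda(A_{\rm row})+2e_\lambda(A_{\rm col}).$$
Moreover, $\sum_iB_iB_i^T$ and $\sum_iB_i^TB_i$ have operator norm at most $4\lambda^2$.

For $M'=\sum_iZ_iB_i$, Wick's formula gives
$$\mathbb E\operatorname{Tr}\big[(M'M'^T)^2\big]=\operatorname{Tr}\Big[\Big(\sum_iB_iB_i^T\Big)^2\Big]+\operatorname{Tr}\Big[\Big(\sum_iB_i^TB_i\Big)^2\Big]+\sum_{i,j}\operatorname{Tr}\big[(B_iB_j^T)^2\big].$$
The third term is at most $\sum_{i,j}\|B_iB_j^T\|^2$, which equals the second. So the total is at most $12\lambda^2\|A\|^2$. Using $(\sigma-\mu)_+\le\sigma^2/(4\mu)$ with $\mu=\Lambda\lambda$, we obtain
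$$\big(\mathbb E\,e_{\Lambda\lambda}(M)^2\big)^{1/2}\le2e_\lambda(A_{\rm row})+2e_\lambda(A_{\rm col})+\|A\|/\Lambda. \tag{8}$$

Now contract the legs of $Q$ one at a time. This preserves the expected squared norm. After $i$ contractions, let $\tau_i$ be the largest $L^2$ norm of $e_{\Lambda^i\lambda}$ over the cuts of the remaining legs that separate $1$ and $2$.

Apply (8) conditionally on the earlier contractions. The block row and block column are the flattenings in which the next leg joins one side of the cut or the other. Hence $\tau_{i+1}\le4\tau_i+1/\Lambda$, which proves the claim. ∎

The main lemma concerns sequences. Fix numbers $m_j\to\infty$, and consider bounded sequences of tensors $Q_j$. The number of legs is fixed, but their finite dimensions may vary. We suppress the index $j$.

Call $Q$ *$\theta$-light* across a cut if $e_{m^{-\theta}}$ of its flattening tends to $0$. Equivalently, $Q=Q'+o(1)$ in Euclidean norm, where $Q'$ has operator norm at most $m^{-\theta}$ across that cut. Lightness is preserved when $\theta$ decreases and when we pass to a subsequence.

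**Lemma 4.** *Let $n\ge2$ and $0<\theta<\theta'$. Let $T$ be a bounded sequence of tensors with legs $0,1,\dots,n$, whose norms are bounded away from $0$. Assume:*

*$(\mathrm H_\theta)$ For all distinct $u,v\in\{1,\dots,n\}$, every bounded sequence $Q$ that is $\theta$-light across all cuts separating $u$ and $v$ satisfies $\langle Q,T\rangle\to0$.*

*Then for some $i\in\{1,\dots,n\}$, the sequence $T$ is not $\theta'$-light across the cut that isolates leg $i$.*

*Proof.* We use induction on $n$. The hypothesis passes to subsequences, since test tensors can be extended by zero.

For a set $J$ of legs, let $H_J$ be their tensor product. Let $G_J=MM^T$, where $M$ is the flattening of $T$ with rows in $H_J$. For $J'\subset J$, the operator $G_{J'}$ is the partial trace of $G_J$ over $J\setminus J'$. Operators on some legs are extended by the identity on the others.

*Step 1: a minimum cut.* Choose $\alpha>0$ with $\theta+2\alpha<\theta'$. Let $s$ be the supremum of the real numbers $s'$ such that $T$ is $s'$-light across all cuts separating $1$ and $2$. Boundedness gives $s\ge0$. Testing $(\mathrm H_\theta)$ with $Q=T$ gives $s\le\theta$.

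There is a cut $I\mid J$ separating $1$ and $2$ across which $T$ is not $(s+\alpha)$-light. Name its sides so that $0\in J$, and let $t$ be the element of $\{1,2\}$ in $J$. If $|I|=1$, we are done because $s+\alpha<\theta'$. This always happens when $n=2$. From now on, $2\le|I|\le n-1$.

*Step 2: merging $J$ into one leg.* Let $\Pi$ be the spectral projection of $G_J$ for eigenvalues above $m^{-2(s+\alpha)}$. After passing to a subsequence, $\|\Pi T\|$ is bounded away from $0$. Also,
$$\Pi\preceq m^{2(s+\alpha)}G_J,\qquad \Pi G_J\Pi\preceq G_J. \tag{9}$$

For each $J'$ with $t\in J'\subset J$, let $E_{J'}$ be the spectral projection of $G_{J'}$ for eigenvalues above $m^{-2(s-\alpha)}$. The set $J'$ separates $1$ and $2$, so $T$ is $(s-\alpha/2)$-light across it. By (7), $\|E_{J'}T\|\to0$. By (9), $\|E_{J'}\Pi T\|\to0$ as well.

Choose positive numbers $\tau\to0$ with $\sum_{J'}\|E_{J'}\Pi T\|^2\le\tau^4$. Within the range of $\Pi$, let $R$ be the span of the eigenvectors of $\sum_{J'}\Pi E_{J'}\Pi$ with eigenvalue at most $\tau^2$. Let $\Pi_R$ be the projection onto $R$. Then
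$$\|(\Pi-\Pi_R)T\|\le\tau,\qquad \|E_{J'}\Pi_R\|_{\rm op}\le\tau. \tag{10}$$
Write $E_{J'}^\perp$ for the projection complementary to $E_{J'}$. Taking a partial trace in (9) gives
$$E_{J'}^\perp\big(\operatorname{Tr}_{J\setminus J'}\Pi_R\big)E_{J'}^\perp\ \preceq\ m^{2(s+\alpha)}E_{J'}^\perp G_{J'}E_{J'}^\perp\ \preceq\ m^{4\alpha}\,\mathrm{Id}. \tag{11}$$

Let $T'=\Pi_RT\in H_I\otimes R$, with $R$ regarded as the new leg $0$. By (10), its norm is eventually bounded away from $0$.

*Step 3: $T'$ satisfies $(\mathrm H_{\theta+2\alpha})$.* Fix distinct $u,v\in I$. Let $Q\in H_I\otimes R$ be bounded and $(\theta+2\alpha)$-light across all cuts of the new legs that separate $u$ and $v$. Through the inclusion $R\subset H_J$, view $Q$ as a tensor on the original legs. We claim that it is $\theta$-light across every original cut separating $u$ and $v$.

Write such a cut as $I_1\cup J_1\mid I_2\cup J_2$, where $I=I_1\sqcup I_2$, $J=J_1\sqcup J_2$ and $t\in J_2$. By assumption, $Q=Q'+o(1)$, where $Q'\in H_I\otimes R$ is bounded and has operator norm at most $m^{-\theta-2\alpha}$ across $I_1\mid I_2\cup\{0\}$. By (10), $Q=E_{J_2}^\perp Q'+o(1)$.

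Expand $Q'=\sum_aA_a\otimes r_a$ in an orthonormal basis $(r_a)$ of $R$. View $A_a$ as a matrix with rows in $H_{I_1}$ and columns in $H_{I_2}$. View $B_a=E_{J_2}^\perp r_a$ as a matrix with rows in $H_{J_1}$ and columns in $H_{J_2}$, where $H_\emptyset=\mathbb R$. Then
$$\Big\|\sum_aA_aA_a^T\Big\|_{\rm op}^{1/2}\le m^{-\theta-2\alpha},\qquad \Big\|\sum_aB_a^TB_a\Big\|_{\rm op}^{1/2}\le m^{2\alpha}.$$
The first bound is the choice of $Q'$, and the second is (11) with $J'=J_2$.

The flattening of $E_{J_2}^\perp Q'$ across our cut is $\sum_aA_a\otimes B_a$. This is the product of the block row $(A_a\otimes\mathrm{Id})_a$ and the block column $(\mathrm{Id}\otimes B_a)_a$. Its operator norm is therefore at most $m^{-\theta}$, which proves the claim. Now $(\mathrm H_\theta)$ gives $\langle Q,T'\rangle=\langle Q,T\rangle\to0$.

*Step 4: induction.* Since $\theta+2\alpha<\theta'$, there is an $i\in I$ such that $T'$ is not $\theta'$-light across the cut isolating $i$. The projection $\Pi_R$ acts only on the other side of that cut, so it preserves lightness. Hence $T$ is not $\theta'$-light there either. ∎

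We can now prove the theorem. Recall that it asserts the variance bound (1) and the fooling bound (2) for all $m\ge\max(m_0,K^{2+\eta})$.

*Proof of Theorem 1.* Suppose that no $m_0$ gives (1). Then there are integers $m\to\infty$ and classifiers $f\in\mathcal C(P,K)$, with $K\le m^{1/(2+\eta)}$, for which (1) fails. Necessarily $m<d$. Fix
$$\frac1{2+\eta}<\theta<\theta'<\frac12 ,$$
and let $T_\perp^{(n)}$ be the restriction of $T^{(n)}$ to $(\mathcal S_m^\perp)^{\otimes n}$. We show that $\|T_\perp^{(n)}\|\to0$ for every fixed $n\ge1$.

Since $\operatorname{Tr}\Sigma\le1$, every unit vector $w\perp\mathcal S_m$ has $w^T\Sigma w\le1/m$. By (4), the flattening of $T^{(n)}_\perp$ that isolates any one leg has operator norm at most $\sqrt{(n-1)!/m}$. This settles $n=1$. For $n\ge2$, it shows that $T^{(n)}_\perp$ is $\theta'$-light at every single leg. The sequence is bounded by (4).

Let $n\ge2$, and add a one-dimensional leg $0$. We verify $(\mathrm H_\theta)$ for $T^{(n)}_\perp$. By symmetry it suffices to treat legs $1$ and $2$. Let $Q\in(\mathcal S_m^\perp)^{\otimes n}$ be $\theta$-light across all cuts separating them. After scaling down by a constant, we may assume $\|Q\|\le1$.

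Put $r=n-2$. Let $M$ be the contraction of the other legs with independent Gaussian vectors $Z_1,\dots,Z_r$, and let $x=(Z_1+\dots+Z_r)/\sqrt r$. Gaussian integration by parts gives
$$\langle Q,T^{(n)}_\perp\rangle=\langle Q,T^{(n)}\rangle=r^{r/2}\,\mathbb E\langle\nabla^2g(x),M\rangle .$$
For $r=0$, this holds with $M=Q$, $x\sim\gamma$ and prefactor $1$.

Let $M'$ be $M$ with its singular values clipped at $\lambda=(\log m)^rm^{-\theta}$. Lemma 3 with $\Lambda=\log m$ gives $\mathbb E\|M-M'\|^2\to0$. Since $\|\nabla^2g\|\le\sqrt2$, replacing $M$ by $M'$ changes the expectation by $o(1)$. The field $\Psi(x)=\mathbb E[M'\mid x]$ satisfies the assumptions of Lemma 2, and $\lambda P(P+K)\to0$. Hence $\langle Q,T_\perp^{(n)}\rangle\to0$.

If $\|T_\perp^{(n)}\|$ stayed away from $0$ along a subsequence, Lemma 4 would contradict its lightness at every single leg. So $\|T^{(n)}_\perp\|\to0$.

Conditioning on $x_\perp$ restricts each Hermite tensor to $\mathcal S_m^\perp$. By (4) and Lemma 1,
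$$\operatorname{Var}\big(\mathbb E[f\mid x_\perp]\big)\le\sum_{n=1}^N\frac{4^n}{n!}\|T_\perp^{(n)}\|^2+\frac{6P}{\sqrt N}.$$
Fix $N$ so that the last term is at most $\varepsilon^2/2$. The sum tends to $0$, a contradiction. This proves (1).

For (2), enlarge $m_0$ so that $m_0\ge4/\varepsilon$. Observing $x+V$ reveals $x_\perp$, together with a copy of the remaining coordinates that has correlation $q=(1+\varepsilon^{-2})^{-1/2}\le\varepsilon$. In a Hermite basis adapted to $\mathcal S_m$, conditional expectation multiplies each coefficient of degree $k$ in those coordinates by $q^k$. Therefore
$$\operatorname{Var}\big(\mathbb E[f(x)\mid x+V]\big)\le\varepsilon^2+q^2\le2\varepsilon^2 .$$

It follows that $\mathbb E[f(x)f'(x+V)]\le|\mathbb Ef|+\sqrt2\,\varepsilon$. So the two labels differ with probability at least $\beta(f)-\varepsilon/\sqrt2$. By Chebyshev's inequality, $\mathbb P(\|V\|>2\sqrt m/\varepsilon)\le1/m\le\varepsilon/4$. This proves (2). Taking $f'=f$ and averaging over $V$ gives the last assertion. ∎

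## Appendix B. Proof of Theorem 2

All three constructions threshold a smooth function at a well-chosen level.

**Lemma 5.** *Let $F$ be smooth and $t_0>0$. For a set of $t\in(0,t_0)$ of measure at least $t_0/2$,*
$$\operatorname{sign}(F-t)\in\mathcal C\Big(\frac4{t_0}\mathbb E\|\nabla F\|,\ \frac4{t_0}\mathbb E\|\nabla^2F\|_*\Big).$$

*Proof.* By Sard's theorem, almost every $t$ is a regular value. On a regular level set, $\sum_i|\kappa_i|\le\|\nabla^2F\|_*/\|\nabla F\|$. By the coarea formula, the integrals over $t$ of the area and of the total curvature are at most $\mathbb E\|\nabla F\|$ and $\mathbb E\|\nabla^2F\|_*$. Apply Markov's inequality to each. ∎

We also use the Carbery–Wright inequality [17]: a nonzero polynomial $p$ of degree at most $\ell$ in Gaussian variables satisfies $\mathbb P(|p|\le s\|p\|_{L^2})\le C\ell s^{1/\ell}$ for all $s>0$.

*Proof of Theorem 2.* Fix an integer $\ell>1/\eta$. Constants in this proof depend only on $\ell$. For large $N$ there is a unit tensor $T\in(\mathbb R^N)^{\otimes\ell}$ such that, for every nonempty set $B$ of legs and all unit vectors $(w_i)_{i\in B}$,
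$$\|T(w_B,\cdot)\|\le CN^{-\min(|B|,\ell-1)/2}. \tag{12}$$

To see this, let $\Gamma$ have independent standard Gaussian entries. For fixed $w_B$, the contraction $\Gamma(w_B,\cdot)$ is a standard Gaussian vector of dimension $N^{\ell-|B|}$. Its norm exceeds $N^{(\ell-|B|)/2}+s$ with probability at most $e^{-s^2/2}$.

Take $s=C\sqrt N$ and a union bound over products of $1/(2\ell)$-nets of the sphere, each of size at most $(5\ell)^N$. By multilinearity, the supremum over all unit vectors is at most twice the maximum over the nets. Also $\|\Gamma\|\ge N^{\ell/2}/2$ with probability tending to $1$. So $T=\Gamma/\|\Gamma\|$ satisfies (12) with positive probability.

Let $F(x)=T(x_1,\dots,x_\ell)$ on $\mathbb R^{\ell N}$. It has a symmetric distribution, and
$$\mathbb EF^2=1,\qquad \mathbb E\|\nabla F\|^2=\ell,\qquad \mathbb E\|\nabla^2F\|^2=\ell(\ell-1).$$
Hence $\mathbb E\|\nabla^2F\|_*\le C\sqrt N$.

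By Carbery–Wright, there is a $t_0=t_0(\ell)>0$ with $\mathbb P(|F|\le t_0)\le1/3$. Lemma 5 gives $t\in(0,t_0)$ with $f=\operatorname{sign}(F-t)\in\mathcal C(C,C\sqrt N)$. By symmetry, $\beta(f)\ge1/3$.

Let $\|v\|\le\xi N^{(\ell-1)/(2\ell)}$ with $0<\xi\le1$. Expand
$$F(x+v)-F(x)=\sum_{B\ne\emptyset}T(v_B,x_{B^c}).$$
By (12), this has $L^2$ norm at most $C\xi$. A label change requires $|F(x)-t|\le\sqrt\xi$ or $|F(x+v)-F(x)|\ge\sqrt\xi$. Since $\|F-t\|_{L^2}\ge1$, the inequalities of Carbery–Wright and Chebyshev give
$$\operatorname{FR}(v)\le C\big(\xi^{1/(2\ell)}+\xi\big).$$

Take $N=\lfloor cK^2\rfloor$ with $c$ small enough that the curvature is at most $K$. For $\|v\|\le K^{1-\eta}$ we may take $\xi=O(K^{1/\ell-\eta})$, which tends to $0$. ∎

## Appendix C. Proof of Theorem 3

Let $\ell=\lceil C_0L\rceil$ for a large absolute constant $C_0$. Let $p_0$ and $p$ be the probabilities that a standard Gaussian vector in $\mathbb R^\ell$ has squared norm at most $\ell/2$ and $\ell/2+1$, respectively. A Chernoff bound gives $p\le e^{-c\ell}$. Rescaling the ball gives $p\le(1+2/\ell)^{\ell/2}p_0\le ep_0$.

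Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. With $N=\lfloor1/p\rfloor$ blocks $x_i\in\mathbb R^\ell$, define
$$F(x)=\sum_{i=1}^N\psi\big(\|x_i\|^2-\ell/2\big).$$
For large $\ell$,
$$\mathbb P(F=0)\ge(1-p)^N\ge\tfrac14,\qquad \mathbb P(F\ge1)\ge1-(1-p/e)^N\ge\tfrac14 .$$
So every threshold $t\in(0,1)$ gives $\beta\ge1/4$.

Each summand is supported on a centered ball of mass $p$ in its block. Its gradient has norm at most $C\sqrt\ell$. Its Hessian $2\psi'I+4\psi''x_ix_i^T$ has nuclear norm at most $C\ell$. Since $Np\le1$, we get $\mathbb E\|\nabla F\|\le C\sqrt\ell$ and $\mathbb E\|\nabla^2F\|_*\le C\ell$.

We have $\int_0^1\mathbb P(|F-t|\le\delta/20)\,dt\le\delta/10$. So the integrand exceeds $\delta/2$ on a set of measure at most $1/5$. By Lemma 5, some $t\in(0,1)$ satisfies both
$$f=\operatorname{sign}(F-t)\in\mathcal C(C\sqrt\ell,C\ell)\qquad\text{and}\qquad\mathbb P(|F-t|\le\delta/20)\le\delta/2 .$$

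A translate of a centered ball has no more Gaussian mass than the ball itself. Integrating each summand along the segment from $x$ to $x+v$ therefore gives
$$\mathbb E|F(x+v)-F(x)|\le C\sqrt\ell\,p\sum_i\|v_i\|\le C\sqrt{\ell p}\,\|v\| .$$
For $\|v\|\le\rho$, Markov's inequality yields $\operatorname{FR}(v)\le\delta/2+C\sqrt{\ell p}\,\rho/\delta$. This is at most $\delta$ once $C_0$ is large enough. ∎

## Appendix D. Proof of Theorem 4

Constants in this proof depend only on $\ell$. Let the input consist of $x_1,\dots,x_\ell\in\mathbb R^N$ and $z\in\mathbb R^{N^\ell}$. Put
$$y=x_1\otimes\dots\otimes x_\ell,\qquad F=N^{-\ell/2}\,z\cdot y .$$
Then $\mathbb EF^2=1$, $\mathbb E\|\nabla F\|^2=\ell+1$ and $\mathbb E\|\nabla^2F\|^2=\ell(\ell+1)$.

Since $F$ is linear in $z$, its Hessian has rank at most $2\ell N$. Hence $\mathbb E\|\nabla^2F\|_*\le C\sqrt N$. Lemma 5 gives $t\in(0,1)$ with $f=\operatorname{sign}(F-t)\in\mathcal C(C,C\sqrt N)$.

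Given the $x_i$, the variable $F$ is centered Gaussian with standard deviation $\sigma=\prod_i(\|x_i\|/\sqrt N)$. As $N\to\infty$, $\sigma$ tends to $1$ in probability. So for large $N$, by Fatou's lemma,
$$\mathbb E[fF]=\sqrt{2/\pi}\;\mathbb E\big[\sigma e^{-t^2/(2\sigma^2)}\big]\ge\sqrt{2/\pi}\;\mathbb E\big[\sigma e^{-1/(2\sigma^2)}\big]\ge0.4 .$$

Let $h$ be a $\{\pm1\}$-valued function of $m\le N^\ell/100$ linear forms, and put $A=\mathbb E[h\,zy^T]$. The entries of $zy^T$ are orthonormal in $L^2$, so $\|A\|\le1$ by Bessel's inequality. The function $h$ depends on $z$ only through its projection onto a subspace of dimension at most $m$, so $\operatorname{rank}A\le m$. Consequently
$$|\mathbb E[hF]|=N^{-\ell/2}|\operatorname{Tr}A|\le\sqrt{m/N^\ell}\le0.1 .$$

By Cauchy–Schwarz, $\mathbb E(f-h)^2\ge0.09$, and hence $\mathbb P(f\ne h)\ge0.09/4>1/50$. Finally, take $N=\lfloor cK^2\rfloor$ with $c$ small enough that the curvature is at most $K$. For large $K$ we have $K^\ell\le N^\ell/100$. ∎
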